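# Self-Distillation with the Exact Softmax: Label Averaging and the Number of Rounds Needed to Remove Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-round self-distillation of a $K$-class linear probe trained on noisy labels. Jeong & Chung (2025) determined when this procedure classifies every training sample correctly, after linearizing the softmax and assuming a particular block Gram matrix. We analyze the exact softmax. For general class-wise Gram matrices, class sizes and corruption matrices, we prove upper and lower bounds on the required number of rounds that agree to leading order. The true rate depends on the fraction of clean labels in a class, where the linearized theory has $1/K$. As a result, the linearized condition is not sufficient for the actual classifier for any $K\ge3$, and it can underestimate the number of rounds by a factor approaching $K/2$. We also prove label averaging for Gram matrices with no block structure, and exact recovery of the clean labels for high-dimensional random features.

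## 1 Introduction

In knowledge distillation, a student is fitted to the class probabilities predicted by a teacher (Hinton et al., 2015). In self-distillation the two models have the same architecture, and the step may be repeated. This often improves accuracy although no new information is supplied (Furlanello et al., 2018).

Jeong & Chung (2025) explained the gain in linear probing by *label averaging*: each round mixes the labels of samples with correlated features. Their main theorem gives the level of label noise that $t$ rounds can remove. They leave two extensions open in their Appendix B.

First, **what is the guarantee for the actual softmax classifier?** Their analysis expands the softmax around the uniform distribution. But a successful student predicts roughly the label distribution of each class, which can be far from uniform.

Second, **does label averaging survive when feature correlations are class-wise only in expectation?** For random features, the fluctuation of the Gram matrix can be as large as the diagonal term that causes memorization.

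**Our Contributions.** We answer both questions.

- **Label averaging for general features.** For the exact softmax, predictions approach the average label of their true class geometrically, up to an error controlled by a ratio of within-class to between-class eigenvalues (Theorem 3.1).
- **The number of rounds.** We give sufficient and necessary conditions for 100% accuracy that have the same exponential rate (Theorem 4.1, our main result). The labels need not be balanced, and the noise may cross superclasses. For homogeneous noise we give a guarantee at every sample size and regularization level (Theorem 4.2).
- **Exact recovery with random features.** In a model that includes high-dimensional Gaussian mixtures, all labels are corrected within $O(\log^2N)$ rounds, where $N$ is the sample size. The corrupted samples may be chosen adversarially (Theorem 5.1).

**Related Works.** With squared loss, self-distillation is a spectral filter and is well understood (Mobahi et al., 2020; Pareek et al., 2024; Lecoiu et al., 2026). Dong et al. (2019) prove label recovery on clustered data for a modified procedure, also with squared loss.

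With cross-entropy, Das & Sanghavi (2023) introduced the constant-correlation model. They compared a binary teacher with one student by bounding the error of a linearized sigmoid. Dang et al. (2026, Theorem 6.1) also treat two classes and one student, and show that mixing the two models' predictions tolerates any flip rate below $1/2$. For binary Gaussian mixtures, Takanami et al. (2025) study multiple rounds by the non-rigorous replica method. Das et al. (2025) and Javanmard et al. (2025) analyze retraining on hard or aggregated labels.

Our setting and the label-averaging interpretation are due to Jeong & Chung. To our knowledge, the results below are the first rigorous label-recovery guarantees for multiple rounds and multiple classes with the exact softmax. Two tools in our proofs are standard: the curvature bound of Böhning (1992), and the descent identity for Bregman proximal methods (Chen & Teboulle, 1993).

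## 2 Preliminaries and Overview of Results

**Notation.** We write $\mathbf e_j$ for the $j$-th unit vector, $\sigma$ for the softmax, and $x^+=\max(x,0)$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

### 2.1 Setting

There are $N$ samples with features $\phi_i\in\mathbb R^D$, true labels $y_i\in[K]$ and given labels $\hat y_i\in[K]$. Class $k$ has $n_k\ge1$ samples, of which a fraction $C_{kl}$ have given label $l$. Let $\mathbf C_k$ be the $k$-th row of the corruption matrix $\mathbf C$. The label margins are
$$\Delta_k=C_{kk}-\max_{l\ne k}C_{kl},\qquad \Delta=\min_k\Delta_k .$$

Set $\mathbf y_i^{(0)}=\mathbf e_{\hat y_i}$. For $\lambda>0$, round $t\ge1$ computes
$$\theta_t=\arg\min_{\theta\in\mathbb R^{D\times K}}\ \frac1N\sum_i\mathsf{CE}\big(\mathbf y_i^{(t-1)},\sigma(\theta^\top\phi_i)\big)+\frac\lambda2\|\theta\|_F^2,$$
where $\mathsf{CE}$ is the cross-entropy. The logits are $\mathbf z_i^{(t)}=\theta_t^\top\phi_i$ and the outputs are $\mathbf y_i^{(t)}=\sigma(\mathbf z_i^{(t)})$. Round 1 is the teacher. With residuals $\mathbf r_i^{(t)}=\mathbf y_i^{(t-1)}-\mathbf y_i^{(t)}$ and Gram matrix $\Phi_{ij}=\langle\phi_i,\phi_j\rangle$, the unique minimizer is characterized by
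$$\theta_t=\frac1{N\lambda}\sum_j\phi_j\,\mathbf r_j^{(t)\top},\qquad \mathbf z_i^{(t)}=\frac1{N\lambda}\sum_j\Phi_{ij}\,\mathbf r_j^{(t)}. \tag{1}$$

Sample $i$ is correctly classified if $y_i$ is the unique largest coordinate of its output. A round is **perfect** if all training samples are correctly classified, and perfect on class $k$ if all samples of that class are. The "100% population accuracy" of Jeong & Chung means that the round is perfect as $N\to\infty$.

The Gram matrix is **class-wise** if, for a symmetric matrix $\mathbf W$ with all $W_{kk}<1$,
$$\Phi_{ii}=1,\qquad \Phi_{ij}=W_{y_iy_j}\quad(i\ne j). \tag{2}$$
The **superclass model** is the following special case. All classes have size $n$ and are partitioned into superclasses. The matrix $\mathbf W$ equals $c$ on the diagonal, $d$ for distinct classes of one superclass, and $0$ otherwise, where $1>c>d\ge0$.

Jeong & Chung (2025, Theorem 4.1) use the superclass model with a doubly stochastic $\mathbf C$ that vanishes across superclasses, and replace $\sigma(\mathbf z)$ by $(\mathbf 1+\mathbf z)/K$. Their threshold for round $t$ to be perfect is
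$$\Delta>\frac1{(\tilde\lambda_K/\tilde\lambda_{K+1})^t-1},\qquad \tilde\lambda_j=\frac{\lambda_j}{KN\lambda+\lambda_j}, \tag{3}$$
where $\lambda_K=1-c+n(c-d)$ and $\lambda_{K+1}=1-c$. As $n\to\infty$ with $\lambda$ fixed, this threshold tends to $0$. It has a nontrivial limit when $a=(1-c)/(N\lambda)$ is fixed, which is also the scaling of Dang et al. (2026). The limit is
$$\Delta>\frac1{(1+K/a)^t-1}. \tag{4}$$

### 2.2 Overview of Our Results

All results below concern the exact softmax.

**Theorem 2.1 (Informal version of Theorem 3.1).** *If the between-class spectrum of $\Phi$ dominates both $N\lambda$ and the within-class spectrum, then $\mathbf y_i^{(t)}$ approaches $\mathbf C_{y_i}$ geometrically in mean square, up to a small error.*

For class-wise Gram matrices we control every sample and identify the rate.

**Theorem 2.2 (Informal version of Theorem 4.1).** *Condition (4) is sufficient once $K$ is replaced by $2$, and $2$ is the best constant. The smallest margin that $t$ rounds can handle in class $k$ is of order $\big(1+\frac1{aC_{kk}}\big)^{-t}$.*

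Correcting every label does not require block structure.

**Theorem 2.3 (Informal version of Theorem 5.1).** *For features equal to a class center plus high-dimensional noise, all but $O(\log^2N)$ of the first $\Theta(N)$ rounds are perfect.*

## 3 Label Averaging without Linearization

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on each true class, and let $\mathbf Q=\mathbf I-\mathbf P$. Define the between-class and within-class eigenvalues
$$\lambda_B=\min_{\mathbf v=\mathbf P\mathbf v,\ \|\mathbf v\|=1}\mathbf v^\top\Phi\mathbf v,\qquad \lambda_W=\|\mathbf Q\Phi\mathbf Q\|.$$
We assume $\lambda_B>0$ throughout, and set
$$a=\frac{\lambda_W}{N\lambda},\qquad p=\frac a{a+2},\qquad \gamma=\frac{N\lambda+\lambda_W}{\lambda_B}.$$
In the superclass model with $n\ge2$ we have $\lambda_W=1-c$, so $a$ agrees with its earlier definition. Under (2) with $\mathbf W\succ0$,
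$$\lambda_W\le1,\qquad \lambda_B\ge\lambda_{\min}(\mathbf W)\min_kn_k. \tag{5}$$

**Theorem 3.1.** *For any features and labels with $\gamma\le1$, and every $t\ge1$,*
$$\frac1N\sum_i\big\|\mathbf y_i^{(t)}-\mathbf C_{y_i}\big\|^2\le(1+a)\big(p^{2t}\log K+3aK\gamma^{1/4}\big)+t\gamma\log K. \tag{6}$$
*If $\Delta>0$, the fraction of misclassified samples is at most $2/\Delta^2$ times the right side.*

The term with $p^{2t}$ measures the remaining memory of individual labels. The last term measures the slow drift of the class means. We do not assume that the class indicators are eigenvectors of $\Phi$. This allows the Gram matrix to be class-wise only in expectation, with no independence assumption.

**Corollary 3.1.** *Fix $K$, $\mathbf W\succ0$, the class proportions, and $\mathbf C$ with $\Delta>0$. Let the features be random unit vectors with $\mathbb E\,\Phi_{ij}=W_{y_iy_j}$ and $\operatorname{Var}\Phi_{ij}\le s_N^2$ for $i\ne j$. If $s_N+1/N=O(\lambda)$, $t\to\infty$ and $t\lambda\to0$ as $N\to\infty$, then the misclassified fraction at round $t$ tends to $0$ in probability.*

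## 4 The Number of Rounds Needed in Label-Noise Scenarios

For a class-wise Gram matrix, define
$$a_k=\frac{1-W_{kk}}{N\lambda},\qquad \rho_k(x)=\frac{a_kx}{1+a_kx}.$$

**Theorem 4.1.** *Let $\Phi$ satisfy (2), with arbitrary class sizes and corruption matrix. Fix a class $k$ and a round $t$. Put $\varepsilon=\sqrt{2t\gamma(N/n_k)\log K}$, and suppose that $(1+2a_k)\varepsilon<\Delta_k$.*

*(a) Round $t$ is perfect on class $k$ if*
$$\Delta_k-\varepsilon>(1+\Delta_k)\min\Big\{\rho_k(1/2)^t,\ e^{\sqrt2/C_{kk}}\rho_k(C_{kk}+\varepsilon)^t\Big\}.$$

*(b) Round $t$ is not perfect on class $k$ if*
$$\Delta_k+\varepsilon\le\tfrac14(C_{kk}-\varepsilon)^2\,\rho_k(C_{kk}-\varepsilon)^t.$$

With $\mathbf W\succ0$, the class proportions and $N\lambda$ fixed, (5) gives $\varepsilon=O(\sqrt{t/N})$. The two conditions then have the same exponential rate in the limit.

**Corollary 4.1.** *Under (2), fix $K$, $\mathbf W\succ0$, the class proportions, $N\lambda$, and $\mathbf C$ with $\Delta>0$. For all large $N$, the first perfect round $t^\star$ satisfies*
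$$\max_k\frac{\log(1/\Delta_k)-\log(4/C_{kk}^2)}{\log\big(1+\frac1{a_kC_{kk}}\big)}\ \le\ t^\star\ \le\ 1+\max_k\frac{\log(1+1/\Delta_k)+\sqrt2/C_{kk}}{\log\big(1+\frac1{a_kC_{kk}}\big)}. \tag{7}$$
*Moreover, a fixed round $t$ is perfect for all large $N$ if*
$$\Delta_k>\frac1{(1+2/a_k)^t-1}\quad\text{for all }k. \tag{8}$$

**Remark 1 (Comparison with the linearized threshold).** For $K=2$, (8) shows that (4) is sufficient for the actual classifier. For $K\ge3$ it is not.

To see this, take one superclass and let each class pass a fraction $(1-\Delta)/2$ of its labels to the next class, cyclically. Since $C_{kk}>1/2$, Theorem 4.1(b) shows that round $t$ fails for large $N$ whenever $\Delta<\frac1{16}(1+2/a)^{-t}$. Hence the $2$ in (8) cannot be replaced by any larger number.

As $\Delta\to0$ in this example, the ratio of the true number of rounds to the linearized prediction tends to $\log(1+K/a)/\log(1+2/a)$. This approaches $K/2$ for large $a$. For $K=100$, $a=10$ and $\Delta=0.01$, condition (4) predicts $t^\star=2$, whereas (7) and (8) give $11\le t^\star\le26$.

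*Proof Sketch of Theorem 4.1.* By (1), the logit of a sample is a multiple of its own residual plus a field shared by its class. Consider the gap between its predicted probabilities for $k$ and for a rival label. This gap obeys an exact recursion of the same form as the linearized one, except that the slope $1/K$ becomes the logarithmic mean of the two probabilities.

The difficulty is that these slopes differ between samples, so the field could come to favor the rival. We exclude this by comparing a clean sample with a mislabeled one whose two coordinates have been exchanged. Their difference stays in a fixed cone until the mislabeled sample is corrected.

Once the sign of the field is known, the gaps contract at a rate set by the slopes. The slopes never exceed $1/2$, and near the threshold they approach $C_{kk}$. The full proof is in Appendix C. ∎

Theorem 4.1 requires $\gamma$ to be small. A symmetry of the noise removes this requirement. Call $\mathbf C$ **homogeneous** if it vanishes across superclasses, and the permutations of $[K]$ that preserve $\mathbf C$ and each superclass act transitively on each superclass. Uniform noise and cyclic flips within superclasses are examples.

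**Theorem 4.2.** *Consider the superclass model with any $n\ge2$ and $\lambda>0$. Suppose that $d=0$ or that $\mathbf C$ is homogeneous.*

*(a) Round $t$ is perfect if $\ \Delta-\dfrac{1-c}{n(c-d)}>(1+\Delta)p^t$.*

*(b) If $\Delta>0$, all sufficiently late rounds are perfect. If $\Delta\le0$, no round is perfect.*

For fixed $\lambda$ and large $n$, condition (3) predicts a perfect teacher whenever $\Delta>0$. Part (a) confirms this for homogeneous noise. For general noise the prediction is false.

**Proposition 4.1.** *Take $K=4$ and one superclass, and fix any $1>c>d>0$ and $\lambda>0$. Let*
$$\mathbf C=(1-\xi)\mathbf C^0+\xi\mathbf I,\qquad \mathbf C^0=\frac13\begin{pmatrix}1&1&1&0\\1&1&1&0\\1&0&1&1\\0&1&0&2\end{pmatrix},$$
*which is doubly stochastic with $\Delta=\xi$. For all small $\xi>0$ and all large $n$ with $n\mathbf C$ integral, the teacher misclassifies every sample of some class.*

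## 5 Exact Recovery with Random Features

We now drop (2) and still ask that every sample be corrected. Write $\phi_i=\mathbf m_{y_i}+\mathbf g_i$, where $\mathbf m_1,\dots,\mathbf m_K$ are class centers. Let $\mathbf G$ have rows $\mathbf g_i^\top$, and put $W_{kl}=\langle\mathbf m_k,\mathbf m_l\rangle$.

**Theorem 5.1.** *Fix $K$ and $c_0>0$. Consider datasets with $N\to\infty$ such that $n_k\ge c_0N$, $\Delta\ge c_0$, $c_0\le N\lambda\le1/c_0$, and*
$$\mathbf W\succeq c_0\mathbf I,\qquad\|\mathbf G\|\le1/c_0,\qquad\max_{i,k}|\langle\mathbf g_i,\mathbf m_k\rangle|=o(1/\log N). \tag{9}$$
*There are $c_1,c_2>0$, depending only on $K$ and $c_0$, such that for large $N$ all but at most $c_2\log^2N$ of the rounds $t\le c_1N$ are perfect.*

**Remark 2 (Gaussian mixtures).** Let $\mathbf W\succ0$ be fixed, and let the $\mathbf g_i$ be independent $\mathcal N(0,\mathbf I_D/D)$ vectors with $N=O(D)$. Then $\|\mathbf G\|\le2+\sqrt{N/D}$ with probability at least $1-e^{-D/2}$ (Davidson & Szarek, 2001, Theorem II.13). A union bound gives $\max_{i,k}|\langle\mathbf g_i,\mathbf m_k\rangle|=O(\sqrt{\log N/N})$ with probability tending to one. So (9) holds for a suitable $c_0$. Since the theorem is deterministic, the labels may be corrupted after the features have been seen.

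## 6 Conclusion

Label averaging holds for the exact softmax classifier and does not require a block Gram matrix. Its speed is set by the curvature of the softmax at the label distribution of each class. The linearized rate is accurate when noise is spread almost evenly over all labels, and is too optimistic when noise concentrates on a few confusable classes. Limitations are discussed in Appendix A.

## A Limitations and Future Works

In the limit, Theorem 4.1 locates the critical margin up to a factor that depends only on $C_{kk}$. It does not give the exact prefactor. We do not claim that $\gamma^{1/4}$ in (6) or $\log^2N$ in Theorem 5.1 is optimal.

As in Jeong & Chung's theorem, accuracy is measured on the training inputs against their true labels, and $\lambda$ is the same in all rounds. We make no comparison with retuning $\lambda$, and we do not analyze their partial-label student.

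## B Proof of Theorem 3.1 and Corollary 3.1

Let $\mathbf X,\mathbf Y_t,\mathbf Z_t,\mathbf R_t$ be the matrices whose rows are the features, outputs, logits and residuals. Put $\langle\mathbf A,\mathbf B\rangle_N=\operatorname{tr}(\mathbf A^\top\mathbf B)/N$, with norm $\|\cdot\|_N$. Using (1), define
$$E_t=\lambda\|\theta_t\|_F^2=\langle\mathbf Z_t,\mathbf R_t\rangle_N,\qquad F_t=\|\mathbf R_t\|_N^2,\qquad\eta_t=\langle\mathbf P\mathbf Z_t,\mathbf P\mathbf R_t\rangle_N.$$

The softmax Jacobian $\operatorname{diag}(\mathbf y)-\mathbf y\mathbf y^\top$ is positive semidefinite, and its absolute row sums are at most $1/2$. Its eigenvalues therefore lie in $[0,1/2]$. Integrating along a segment shows that $\sigma$ is $\frac12$-Lipschitz and that
$$2\|\sigma(\mathbf z)-\sigma(\mathbf z')\|^2\le\langle\sigma(\mathbf z)-\sigma(\mathbf z'),\mathbf z-\mathbf z'\rangle. \tag{10}$$

**Lemma B.1.** *For any features and labels:*

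1. $\sum_{t\ge1}(E_t+F_t)\le\log K$.
2. $E_t+2F_t\le\sqrt{E_{t-1}E_t}$ *for* $t\ge2$.
3. $\|\mathbf Q\mathbf Z_t\|_N^2\le aE_t$ *and* $E_t\le aF_t+2\eta_t$.
4. $\|\mathbf P\mathbf R_t\|_N^2\le\gamma(E_t+F_t)$ *and* $\|\mathbf P(\mathbf Y_t-\mathbf Y_0)\|_N^2\le t\gamma\log K$.
5. $\eta_t\le B\sqrt{K\gamma(E_t+F_t)}+KBe^{-B/2}+8aE_t/B$ *for every* $B\ge2$.

*Proof.* **Part 1.** Let $H$ denote entropy. For $\mathbf y=\sigma(\mathbf z)$, a probability vector $\mathbf y'$, and $\mathbf r=\mathbf y'-\mathbf y$,
$$H(\mathbf y)-H(\mathbf y')=\langle\mathbf z,\mathbf r\rangle+\mathrm{KL}(\mathbf y'\|\mathbf y).$$
By Pinsker's inequality, the last term is at least $\frac12\|\mathbf r\|_1^2$. This is at least $\|\mathbf r\|^2$ because $\mathbf r$ sums to zero. Average over samples and telescope in $t$.

**Part 2.** By (10) and (1),
$$2F_t\le\langle\mathbf R_t,\mathbf Z_{t-1}-\mathbf Z_t\rangle_N=\lambda\operatorname{tr}(\theta_t^\top\theta_{t-1})-E_t.$$
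Now apply Cauchy–Schwarz.

**Part 3.** The first bound follows from $\mathbf Q\mathbf Z_t=\mathbf Q\mathbf X\theta_t$ and $\|\mathbf Q\mathbf X\|^2=\lambda_W$. It gives $E_t\le\sqrt{aE_tF_t}+\eta_t\le\frac12(E_t+aF_t)+\eta_t$.

**Part 4.** We have $\mathbf X^\top\mathbf P\mathbf R_t=N\lambda\theta_t-\mathbf X^\top\mathbf Q\mathbf R_t$. Hence
$$\sqrt{\lambda_B}\,\|\mathbf P\mathbf R_t\|_N\le\sqrt{N\lambda E_t}+\sqrt{\lambda_WF_t}\le\sqrt{(N\lambda+\lambda_W)(E_t+F_t)}.$$
For the second bound, use $\mathbf Y_0-\mathbf Y_t=\sum_{s\le t}\mathbf R_s$, Cauchy–Schwarz and part 1.

**Part 5.** Fix a class, with mean logit $\bar{\mathbf z}$ and mean residual $\bar{\mathbf r}$ at round $t$. Put $s_l=\max_m\bar z_m-\bar z_l$. Since $\bar{\mathbf r}$ sums to zero, $\langle\bar{\mathbf z},\bar{\mathbf r}\rangle=-\sum_ls_l\bar r_l$. The labels with $s_l\le B$ contribute at most $B\sqrt K\|\bar{\mathbf r}\|$.

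For $s_l>B$, the term $-s_l\bar r_l$ is at most the class average of $s_l[\mathbf y_i^{(t)}]_l$. Put $o_i=\sqrt2\|\mathbf z_i^{(t)}-\bar{\mathbf z}\|$, so that $[\mathbf y_i^{(t)}]_l\le e^{o_i-s_l}$.

- If $o_i\le s_l/2$, then $s_l[\mathbf y_i^{(t)}]_l\le s_le^{-s_l/2}\le Be^{-B/2}$.
- Otherwise $s_l\le s_l^2/B\le4o_i^2/B$. The outputs sum to one, so these labels together contribute at most $4o_i^2/B$.

Average over all samples and apply parts 3 and 4. ∎

**Proof of Theorem 3.1.** Take $B=2\gamma^{-1/4}$ in part 5. Using part 1, $Be^{-B/2}\le3/B$ and $2\log K\le K$, we get
$$\eta_t\le\bar\eta:=3K(1+a)\gamma^{1/4}.$$
For $t\ge2$, parts 2 and 3 give $E_t\le p\sqrt{E_{t-1}E_t}+4\bar\eta/(a+2)$. By the AM–GM inequality,
$$E_t\le p^2E_{t-1}+\frac{8\bar\eta}{a+2}\le p^2E_{t-1}+4(1-p^2)\bar\eta.$$
Parts 1 and 3 give $E_1\le\frac a{1+a}\log K+2\bar\eta$. Therefore $E_t\le p^{2t-2}\frac a{1+a}\log K+4\bar\eta$.

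A mean minimizes the sum of squared distances, and $\sigma$ is $\frac12$-Lipschitz. So
$$\|\mathbf Q\mathbf Y_t\|_N^2\le\tfrac14\|\mathbf Q\mathbf Z_t\|_N^2\le\tfrac a4E_t\le\frac{(a+2)^2}{4(1+a)}p^{2t}\log K+a\bar\eta.$$
The left side of (6) equals $\|\mathbf Q\mathbf Y_t\|_N^2+\|\mathbf P(\mathbf Y_t-\mathbf Y_0)\|_N^2$. Thus (6) follows from part 4 and $a+2\le2(1+a)$. Finally, a misclassified sample has $\|\mathbf y_i^{(t)}-\mathbf C_{y_i}\|\ge\Delta/\sqrt2$. ∎

**Proof of Corollary 3.1.** Since $\mathbb E\|\Phi-\mathbb E\Phi\|_F^2\le N^2s_N^2$, we have $\|\Phi-\mathbb E\Phi\|=O_P(Ns_N)$. The bounds (5) hold for $\mathbb E\Phi$, so they hold for $\Phi$ up to this error. The hypotheses force $\lambda\to0$, and hence $a=O_P(1)$ and $\gamma=O_P(\lambda)$. Every term in (6) then tends to zero in probability. ∎

## C Proof of Theorem 4.1 and Corollary 4.1

### C.1 The exact dynamics in one class

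Assume (2) and fix a class. In this appendix, $a$ and $\rho$ denote its parameters from Section 4, and $\pi$ is its row of $\mathbf C$. Put $p=\rho(1/2)$ and $\hat p=\rho(1)$. By (1), there is a field $\mathbf v^{(t)}\in\mathbb R^K$, common to the class, such that
$$\mathbf z_i^{(t)}=a\,\mathbf r_i^{(t)}+a\,\mathbf v^{(t)}.$$

The function $g(x)=x+a^{-1}\log x$ is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$. For $\mathbf x\in\mathbb R^K$, let $\Psi(\mathbf x)$ be the unique positive probability vector $\mathbf q$ for which $g(q_i)-x_i$ does not depend on $i$. The map $\Psi$ is smooth, commutes with permutations, and preserves the order of coordinates. Implicit differentiation gives
$$[\nabla\Psi(\mathbf x)\mathbf h]_i=w_i\Big(h_i-\frac{\langle\mathbf w,\mathbf h\rangle}{\|\mathbf w\|_1}\Big),\qquad w_i=\rho(q_i). \tag{11}$$

Every sample of the class with given label $j$ has output $\mathbf q_j^{(t)}=(q_{ji}^{(t)})_{i\in[K]}$, where
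$$\mathbf q_j^{(0)}=\mathbf e_j,\qquad\mathbf q_j^{(t)}=\Psi\big(\mathbf q_j^{(t-1)}+\mathbf v^{(t)}\big).$$
We use this recursion to define $\mathbf q_j^{(t)}$ also when $\pi_j=0$. The class mean is $\bar{\mathbf q}^{(t)}=\sum_j\pi_j\mathbf q_j^{(t)}$.

Let $k$ be any label that maximizes $\pi$. For a rival label $l\ne k$, which we suppress from the notation, define
$$u_j^{(t)}=q_{jk}^{(t)}-q_{jl}^{(t)},\qquad\bar u^{(t)}=\sum_j\pi_ju_j^{(t)},\qquad\nu_t=v_k^{(t)}-v_l^{(t)},\qquad\delta=\pi_k-\pi_l.$$
Initially $u_k=1$, $u_l=-1$, the other $u_j$ vanish, and $\bar u=\delta$.

Let $m_j^{(t)}$ be the logarithmic mean $(x-x')/(\log x-\log x')$ of $x=q_{jk}^{(t)}$ and $x'=q_{jl}^{(t)}$, extended by continuity. It lies between their minimum and their average, so it is at most $1/2$. Subtracting two coordinates in the definition of $\Psi$ gives the exact recursion
$$u_j^{(t)}=\rho\big(m_j^{(t)}\big)\big(u_j^{(t-1)}+\nu_t\big). \tag{12}$$

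We say that $(A_t)$ holds if $\nu_s\ge0$ for all $1\le s\le t$ and all rivals. The condition $(A_0)$ is vacuous.

### C.2 Comparison lemmas

Let $\mathcal K$ be the convex cone generated by the vectors $\mathbf e_k-\mathbf e_i$. It consists of the zero-sum vectors whose entries outside coordinate $k$ are nonpositive. Let $\tau$ exchange coordinates $k$ and $l$, and put $\mathbf h^{(s)}=\mathbf q_k^{(s)}-\tau\mathbf q_l^{(s)}$. Then $\mathbf h^{(0)}=0$ and
$$\mathbf h^{(s)}=\mathbf J_s\big(\mathbf h^{(s-1)}+\nu_s(\mathbf e_k-\mathbf e_l)\big), \tag{13}$$
where $\mathbf J_s$ is the average of $\nabla\Psi$ over the segment from $\tau(\mathbf q_l^{(s-1)}+\mathbf v^{(s)})$ to $\mathbf q_k^{(s-1)}+\mathbf v^{(s)}$.

**Lemma C.1.** *Assume $(A_t)$. For all $s\le t$ and every rival $l$:*

1. *$u_k^{(s)}>0$, and $u_j^{(s)}\ge0$ for $j\ne l$. If $u_l^{(s)}\le0$, the same holds at all earlier rounds.*
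2. *If $u_l^{(s)}\le0$, then $\mathbf h^{(s)}\in\mathcal K$.*
3. *$q_{kk}^{(s)}\ge q_{ji}^{(s)}$ for all $i,j$.*

*Proof.* Part 1 follows from (12).

For part 2 we use induction on $s$. If $u_l^{(s)}\le0$, then by part 1 and the induction hypothesis, $\mathbf J_s$ in (13) is applied to a vector $\mathbf h\in\mathcal K$. Part 1, used for all rivals, shows that $k$ is a largest coordinate of $\mathbf q_k^{(s)}$. It also gives $q_{ll}^{(s)}\ge q_{lk}^{(s)}\ge q_{li}^{(s)}$ for $i\ne l$, so $k$ is a largest coordinate of $\tau\mathbf q_l^{(s)}$ too.

Hence $k$ is a largest coordinate at both ends of the segment defining $\mathbf J_s$, and therefore along all of it. On the segment $w_k=\max_iw_i$, so $\langle\mathbf w,\mathbf h\rangle\ge0$. By (11), $\nabla\Psi\,\mathbf h$ sums to zero and is nonpositive outside coordinate $k$. Averaging gives $\mathbf h^{(s)}\in\mathcal K$.

For part 3, fix $j\ne k$ and put $\mathbf f^{(s)}=\mathbf q_k^{(s)}-\mathbf q_j^{(s)}$. We claim that $k$ is a largest coordinate of $\mathbf f^{(s)}$. This is clear for $s=0$. Assume it for $s-1$, and omit the superscript $s$. By the definition of $\Psi$, the difference $g(q_{ki})-g(q_{ji})$ is largest at $i=k$. Some $f_i$ is nonnegative, so $f_k\ge0$. If $f_i>f_k$ for some $i$, then concavity of $g$ and $q_{ki}\le q_{kk}$ give
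$$g(q_{ki})-g(q_{ji})>g(q_{ki})-g(q_{ki}-f_k)\ge g(q_{kk})-g(q_{kk}-f_k),$$
a contradiction. This proves the claim, and with it $q_{jk}\le q_{kk}$.

By part 1, the only entry of $\mathbf q_j$ that can exceed $q_{jk}$ is $q_{jj}$. If it does, part 2 with rival $j$ gives $q_{jj}\le q_{kk}$. ∎

The next lemma shows that the field can stop favoring $k$ only if the mean gap drops by a fixed factor.

**Lemma C.2.** *Assume $(A_{t-1})$. For every rival, and whatever the sign of $\nu_t$,*
$$\bar u^{(t-1)}\ge\delta\,u_k^{(t-1)},\qquad\bar u^{(t)}\le\hat p\,\bar u^{(t-1)}+p\,\nu_t^+.$$

*Proof.* By (12), $u_j^{(t)}\le p(u_j^{(t-1)}+\nu_t^+)$ whenever $u_j^{(t-1)}\ge0$. If $u_l^{(t-1)}>0$, this applies to all $j$, and both claims follow.

Otherwise $\mathbf h^{(t-1)}\in\mathcal K$. Put $\mathbf b=\mathbf e_k-\mathbf e_l$ and $S_s=u_k^{(s)}+u_l^{(s)}=\langle\mathbf b,\mathbf h^{(s)}\rangle$. Then $S_{t-1}\ge0$. At every point, (11), Cauchy–Schwarz and the concavity of $\rho$ give
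$$0\le\langle\mathbf b,\nabla\Psi\,\mathbf b\rangle\le w_k+w_l\le2p.$$
For $i\ne k,l$, (11) also gives
$$\langle\mathbf b,\nabla\Psi(\mathbf e_k-\mathbf e_i)\rangle=w_k-\frac{(w_k-w_l)(w_k-w_i)}{\|\mathbf w\|_1}\le\max(w_k,w_l,w_i)\le\hat p.$$
These two bounds cover the generators of $\mathcal K$. So $\langle\mathbf b,\nabla\Psi\,\mathbf h\rangle\le\hat p\langle\mathbf b,\mathbf h\rangle$ for all $\mathbf h\in\mathcal K$, and (13) yields $S_t\le\hat pS_{t-1}+2p\nu_t^+$. Both claims now follow from
$$\bar u^{(s)}=\pi_lS_s+\delta u_k^{(s)}+\sum_{j\ne k,l}\pi_ju_j^{(s)},\qquad2\pi_l+\delta+\sum_{j\ne k,l}\pi_j=1.\qquad∎$$

**Lemma C.3.** *Assume $(A_t)$, and let $0<\mu_-\le\bar q_k^{(s)}\le\mu_+$ for all $s\le t$. For every rival:*

1. *If $u_l^{(t)}\le0$, then $\sum_{s\le t}\nu_s\le1$ and $\ \bar u^{(t)}\le(1+\delta)\min\{p^t,\ e^{\sqrt2/\mu_+}\rho(\mu_+)^t\}$.*
2. *$u_k^{(t)}>\frac14\mu_-\,\rho(\mu_-)^t$.*

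*Proof.* **Part 1.** For $s\le t$ and $j\ne l$ we have $u_l^{(s)}\le0\le u_j^{(s)}$. By (12), $|u_l^{(s)}|\le|u_l^{(s-1)}|-\nu_s$, which proves the first claim.

Let $M_s=q_{kk}^{(s)}$ and $\Lambda_s=\prod_{r=1}^s\rho(M_r)$. By Lemma C.1(3), every $m_j^{(s)}$ is at most $\min(1/2,M_s)$. Since the two gaps have opposite signs, (12) gives
$$u_j^{(s)}-u_l^{(s)}\le\rho\big(\min(1/2,M_s)\big)\big(u_j^{(s-1)}-u_l^{(s-1)}\big).$$
Iterating and averaging over $j$, we get
$$\bar u^{(t)}\le\bar u^{(t)}-u_l^{(t)}\le(1+\delta)\min\{p^t,\Lambda_t\}.$$

It remains to bound $\Lambda_t$. If all entries of $\mathbf q=\Psi(\mathbf x)$ and $\mathbf q'=\Psi(\mathbf x')$ are at most $M$, then
$$\langle\mathbf x-\mathbf x',\mathbf q-\mathbf q'\rangle=\sum_i\big(g(q_i)-g(q_i')\big)(q_i-q_i')\ge\|\mathbf q-\mathbf q'\|^2/\rho(M).$$
By induction, any two of the vectors $\mathbf q_j^{(s)}$ are within distance $\sqrt2\Lambda_s$. Hence $M_s\le\mu_++\sqrt2\Lambda_s$.

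Put $x_s=\sqrt2\Lambda_s/\mu_+$ and $\alpha=1/(a\mu_+)$. Then $x_{s-1}=x_s/\rho(M_s)\ge x_s\big(1+\frac\alpha{1+x_s}\big)$, and so
$$\frac{x_{s-1}e^{x_{s-1}}}{x_se^{x_s}}\ge\Big(1+\frac\alpha{1+x_s}\Big)\Big(1+\frac{\alpha x_s}{1+x_s}\Big)\ge1+\alpha=\frac1{\rho(\mu_+)}.$$
Therefore $\Lambda_t=x_t/x_0\le e^{x_0}\rho(\mu_+)^t$, where $x_0=\sqrt2/\mu_+$.

**Part 2.** Now put $x_s=u_k^{(s)}/\mu_-$, $\alpha=1/(a\mu_-)$ and $r=\rho(\mu_-)=1/(1+\alpha)$. By Lemma C.1, $q_{kk}^{(s)}\ge\mu_-$ and $m_k^{(s)}\ge q_{kl}^{(s)}\ge\mu_-(1-x_s)$.

If $x_s\le1/2$, then (12) and $\nu_s\ge0$ give $x_{s-1}\le x_s\big(1+\frac\alpha{1-x_s}\big)$. Taking reciprocals,
$$\frac1{x_{s-1}}\ge\frac r{x_s}-\frac{1-r}{1+\alpha-x_s}\ge\frac r{x_s}-2(1-r).$$
That is, $1/x_{s-1}+2\ge r(1/x_s+2)$.

Since $x_0\ge1$, there is a last $s\le t$ with $x_s>1/2$. Iterating back from $t$ to this $s$ gives $4>1/x_s+2\ge r^{t-s}(1/x_t+2)>r^t/x_t$. ∎

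### C.3 Completing the proofs

**Proof of Theorem 4.1.** Here $k$ is the true class, and $\delta\ge\Delta_k$ for every rival. Lemma B.1(4) gives $\|\bar{\mathbf q}^{(s)}-\pi\|\le\varepsilon/\sqrt2$ for $s\le t$. So $|\bar u^{(s)}-\delta|\le\varepsilon$, and we may take $\mu_\pm=C_{kk}\pm\varepsilon$.

We show by induction that $\nu_s>0$ for all $s\le t$ and all rivals. If $(A_{s-1})$ holds and $\nu_s\le0$, then Lemma C.2 gives $\delta-\varepsilon\le\hat p(\delta+\varepsilon)$. This is equivalent to $\delta\le(1+2a)\varepsilon$, contrary to the hypothesis.

(a) By (12), $u_j^{(t)}>0$ for $j\ne l$. A misclassified sample therefore forces $u_l^{(t)}\le0$ for some rival $l$. Lemma C.3(1) then gives $\delta-\varepsilon\le(1+\delta)L$, where $L<1$ is the minimum in the statement. Since $\delta\ge\Delta_k$, this implies $\Delta_k-\varepsilon\le(1+\Delta_k)L$, a contradiction.

(b) Choose the rival with $\delta=\Delta_k$. If round $t$ is perfect on the class, then $u_j^{(t)}>0$ whenever $\pi_j>0$. By Lemma C.3(2),
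$$\Delta_k+\varepsilon\ge\bar u^{(t)}\ge\pi_ku_k^{(t)}>\tfrac14\mu_-^2\,\rho(\mu_-)^t.\qquad∎$$

**Proof of Corollary 4.1.** For each fixed $t$ we have $\varepsilon\to0$. Each of the finitely many rounds strictly below the left side of (7) satisfies (b) for some $k$, once $N$ is large. The least integer strictly above the maximum on the right side satisfies (a) for all $k$. Finally, (8) is equivalent to $\Delta_k>(1+\Delta_k)\rho_k(1/2)^t$. ∎

## D Proof of Theorem 4.2 and Proposition 4.1

In the superclass model, (1) reads
$$\mathbf z_i=a\,\mathbf r_i+b\,\bar{\mathbf r}_{y_i}+b'\,\bar{\mathbf r}_S,\qquad b=\frac{n(c-d)}{N\lambda},\quad b'=\frac{|S|nd}{N\lambda}. \tag{14}$$
Here $S$ is the superclass of sample $i$, and bars denote class and superclass means. Put $\beta=b/a=n(c-d)/(1-c)$.

**Proof of Theorem 4.2.** Fix a class in $S$, and use the notation of Appendix C with $k$ any maximizer of $\pi$. Call a rival *near* if $d=0$ or $l\in S$, and *far* otherwise.

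*Far rivals.* In this case $\mathbf C$ is homogeneous, so $k\in S$. For each sample $i$ of the superclass, let $\zeta_i$ and $U_i^{(t)}$ be coordinate $k$ minus coordinate $l$ of $\mathbf z_i^{(t)}$ and of $\mathbf y_i^{(t)}$. These two numbers have the same sign. Averaging (14) to eliminate the mean residuals gives
$$\zeta_i+aU_i^{(t)}=aU_i^{(t-1)}+\alpha_1\bar\zeta_{y_i}+\alpha_2\bar\zeta_S,\qquad\alpha_1=\frac b{a+b},\quad\alpha_2=\frac{ab'}{(a+b)(a+b+b')}.$$
Note that $\alpha_1+\alpha_2<1$. For $i$ in our class, the last two terms sum to $a\nu_t$.

No sample of $S$ has given label $l$, so all $U_i^{(0)}\ge0$. Suppose that all $U_i^{(t-1)}\ge0$. If $\min_i\zeta_i<0$, then at a minimizer the left side is below this minimum and the right side is above it. Hence all $\zeta_i\ge0$, and by induction this holds at every round. The samples of our class with given label $k$ then have $\zeta_i>0$ at every round. Thus $\nu_t>0$ for all $t$.

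*Near rivals.* If $\mathbf C$ is homogeneous, each of its symmetries is induced by a permutation of the samples that preserves $\Phi$. By uniqueness in (1), $\bar{\mathbf r}_S$ is invariant under these symmetries, so its coordinates in $S$ are equal. If $d=0$, then $b'=0$. In both cases
$$\nu_t=\beta\big(\bar u^{(t-1)}-\bar u^{(t)}\big). \tag{15}$$
Under $(A_{t-1})$, Lemma C.2 gives $\nu_t\ge\beta(1-\hat p)\delta u_k^{(t-1)}-\beta p\nu_t^+$. This excludes $\nu_t<0$. Hence $(A_t)$ holds for all $t$, and
$$\nu_t\ge\kappa\,u_k^{(t-1)},\qquad\kappa=\frac{\beta(1-\hat p)\delta}{1+\beta p}. \tag{16}$$

*Part (a).* Here $\Delta>0$, so $k$ is the true class and every $\nu_t$ is positive. By (12), an error at round $t$ requires a rival with $\pi_l>0$ and $u_l^{(t)}\le0$. Such a rival is near. Then (15) and Lemma C.3(1) give
$$\delta-1/\beta\le\bar u^{(t)}\le(1+\delta)p^t.$$
Since $\delta\ge\Delta$, this contradicts the hypothesis.

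*Part (b).* Let $\Delta>0$, and suppose that some near rival has $u_l^{(t)}\le0$ for all $t$. By Lemma B.1(1), $\theta_t\to0$, so every $m_j^{(t)}\to1/K$. Put $x_t=-u_l^{(t)}/u_k^{(t)}\ge0$. For all large $t$, (12) and (16) give
$$0\le x_t\le\frac{\rho(m_l^{(t)})}{\rho(m_k^{(t)})}\cdot\frac{x_{t-1}-\kappa}{1+\kappa}\le x_{t-1}-\kappa,$$
which is impossible. So each such gap becomes positive, and by (12) it stays positive.

If $\Delta\le0$, some class has a maximizer $k$ of $\pi$ that is not its true label. By Lemma C.1(1), its samples with given label $k$ are predicted as $k$ at every round. ∎

**Proof of Proposition 4.1.** Suppose that, along some sequence with $\xi\to0$ and $n\to\infty$, every class contains a correctly classified sample. In (14), $b,b'>0$ are constant and $a\to0$. The logits are bounded, and they differ by $O(a)$ within a class.

Along a subsequence, the teacher's outputs on class $k$ therefore converge to a positive probability vector $\mathbf q_k$ with $q_{kk}=\max_lq_{kl}$. Put $\psi(x)=\log x+bx$, $\bar{\mathbf q}=\frac14\sum_k\mathbf q_k$ and $\mathbf v=b'(\frac14\mathbf 1-\bar{\mathbf q})$. By (14), there are constants $\kappa_k$ with
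$$\psi(q_{kl})=bC^0_{kl}+v_l-\kappa_k.$$

Since $q_{kk}$ is largest in its row, row 1 gives $v_1\ge v_2,v_3$. Row 2 gives $v_2\ge v_1$, and row 3 gives $v_3\ge v_1,v_4$. Thus $v_1=v_2=v_3\ge v_4$. It follows that $\bar q_1=\bar q_2$ and $\bar q_4\ge1/4$.

In $\mathbf q_1$ and $\mathbf q_2$, the first three entries are equal and exceed the fourth. So $q_{14},q_{24}<1/4$. The other two vectors have the form
$$\mathbf q_3=(A,B,A,X),\qquad\mathbf q_4=(B',A',B',X'),\qquad\psi(A)-\psi(B)=\psi(A')-\psi(B')=b/3.$$
From $\bar q_1=\bar q_2$ we get $A-B=A'-B'>0$, and then $A/B=A'/B'$. Two distinct positive numbers are determined by their difference and their ratio, so $(A',B')=(A,B)$.

Now $X=1-2A-B$ and $X'=1-A-2B$, so $X'-X=A-B$. Moreover, $\psi(X)-\psi(A)=v_4-v_1$ and $\psi(X')-\psi(A)=b/3+v_4-v_1$. Hence $\psi(X')-\psi(X)=b/3$, and the same argument gives $(X',X)=(A,B)$.

Then $X+X'=A+B=1/2$, and $\bar q_4=\frac14(q_{14}+q_{24}+\frac12)<\frac14$. This is a contradiction. ∎

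## E Proof of Theorem 5.1

Implied constants depend only on $K$ and $c_0$. We have $\lambda_W\le\|\mathbf G\|^2$ and $\sqrt{\lambda_B}\ge c_0\sqrt N-\|\mathbf G\|$. Hence $a=O(1)$ and $\gamma=O(1/N)$.

**Step 1: the weights become small.** Apply parts 3 and 5 of Lemma B.1 with $B=4\log N$. For large $N$ we have $16a/B\le1/4$. Also,
$$2B\sqrt{K\gamma(E_t+F_t)}\le\tfrac14(E_t+F_t)+4KB^2\gamma.$$
Together these give
$$E_t\le(2a+1)F_t+E_*,\qquad E_*=c_3\log^2N/N,$$
for a constant $c_3>0$. By part 2 and the AM–GM inequality, $4F_t\le E_{t-1}-E_t$ for $t\ge2$. Therefore
$$E_t-E_*\le\frac{2a+1}{2a+5}\,(E_{t-1}-E_*).$$
Since $E_1\le\log K$, there is $t_0=O(\log N)$ such that $E_t\le2E_*$ for all $t\ge t_0$. Consequently,
$$\|\theta_t\|_F=O(\log N)\quad(t\ge t_0),\qquad\sum_{t>t_0}\|\mathbf R_t\|_F^2\le\frac{NE_{t_0}}4=O(\log^2N). \tag{17}$$

**Step 2: every sample is close to its class mean.** Let $\Pi$ be the orthogonal projection onto the span of the centers. By (9), $\max_i\|\Pi\mathbf g_i\|=o(1/\log N)$. By (1), $(\mathbf I-\Pi)\theta_t=(\mathbf I-\Pi)\mathbf G^\top\mathbf R_t/(N\lambda)$. Since $\|\mathbf g_i\|\le\|\mathbf G\|$, we obtain, uniformly in $t\ge t_0$,
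$$\max_i\|\theta_t^\top\mathbf g_i\|\le\|\theta_t\|_F\max_i\|\Pi\mathbf g_i\|+\frac{\|\mathbf G\|^2}{N\lambda}\|\mathbf R_t\|_F=o(1)+O(\|\mathbf R_t\|_F).$$
By (17), the left side is at most $c_0/4$ in all but $O(\log^2N)$ rounds. In each such round, two logits of the same class differ by at most $c_0/2$. Since $\sigma$ is $\frac12$-Lipschitz, every output is within $c_0/4$ of its class mean.

**Step 3: the class means are accurate.** By Lemma B.1(4), the mean output of class $k$ is within $\sqrt{t\gamma\log K/c_0}$ of $\mathbf C_k$. This is at most $c_0/4$ for $t\le c_1N$, if $c_1$ is small enough.

In the rounds covered by both steps, $\|\mathbf y_i^{(t)}-\mathbf C_{y_i}\|\le c_0/2<\Delta/\sqrt2$ for every $i$. These rounds are perfect. ∎
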